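# Sharp limits on the structure of the second level in two-level orthogonal Arnoldi procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The I-TOAR method of Ravibabu (2019) imposes extra structure on the small coefficient matrix, or *second level*, of the two-level orthogonal Arnoldi (TOAR) procedure. It was claimed to be backward stable with respect to the matrices $A,B$ of a second-order Krylov subspace. We show that this claim fails in exact arithmetic, and we determine how much structure a second level can carry. We consider $k$ unrestarted steps with linearly independent starting vectors and one product $Ax+By$ per step. If the second level lies in a semialgebraic family of dimension less than $k(k+3)/2$, then the worst-case ratio of the backward error to $\|B\|$ is at least 1, which is what discarding $B$ achieves. Both numbers are sharp. The result applies as soon as one polynomial equation not implied by orthonormality is imposed on the second level of TOAR. These worst cases may be badly scaled. For well-scaled problems we prove quantitative lower bounds. In particular, the number of bits needed to specify a second level with relative backward error $\varepsilon$ is $(\frac12+o(1))k^2\log_2(1/\varepsilon)$ in the worst case, as $k\to\infty$ and $\varepsilon\to0$.

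*Keywords:* second-order Krylov subspace; TOAR; backward error; lower bounds.

## 1. Introduction

Quadratic eigenvalue problems and second-order dynamical systems arise in structural mechanics, acoustics and model order reduction; see Tisseur & Meerbergen (2001). Large problems are often projected onto a second-order Krylov subspace of two matrices $A$ and $B$. The SOAR method of Bai & Su (2005) computes a basis of this subspace, but can be unstable. The TOAR method maintains an orthonormal basis $Q$ together with a small orthonormal matrix $U$. The two blocks of $U$ select the combinations of columns of $Q$ to which $A$ and $B$ are applied.

Lu et al. (2016) proved, under mild assumptions, that TOAR is backward stable for the Krylov subspace of the companion matrix. They asked whether the errors can be attributed to $A$ and $B$ alone. The closest earlier work on that question is by Meerbergen & Pérez (2018). When $A$ and $B$ have moderate norms, they showed that the computed subspace is close to a second-order Krylov subspace of nearby matrices with modified starting vectors.

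Ravibabu (2019) changed the method instead. In I-TOAR, the upper block of $U$ has orthogonal columns and the lower block is diagonal. This was claimed to reduce the cost and to give backward stability with respect to $A$ and $B$.

We ask how far the idea of structuring $U$ can be taken. We know of no earlier lower bounds for this question. In the model of Section 2, with $k$ steps and $N=k(k+3)/2$, we prove the following.

- An $N$-parameter family of second levels is exact on every input. For any semialgebraic family of smaller dimension, the worst-case ratio of the backward error to $\|B\|$ is at least 1. One additional polynomial equation on an orthonormal $U$ has the same effect (Theorem 1 and Corollary 1). The inputs used here may be badly scaled.
- On suitable well-scaled inputs, the backward error exceeds an absolute constant for every $U$ of the I-TOAR shape, and for every $U$ with at most $k^2/(4\log 3k)$ nonzero entries. Theorem 2 gives a bound for general polynomial parametrizations.
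- The least number of second levels that achieves relative backward error $\varepsilon<1$ on all inputs lies between $(c/\varepsilon)^N$ and $(80/\varepsilon)^{N+k}$, for an absolute constant $c>0$ (Theorem 3).
- I-TOAR itself has backward error greater than $1/4$ for an orthogonal $A$ and a rank-one $B$ of norm 1 (Example 1).

Theorems 1 and 2 hold even if $U$ is chosen with full knowledge of the input. They assume nothing about its condition number.

Section 2 defines the methods and the backward error. Section 3 analyses a class of test problems. Sections 4 and 5 prove the main theorems, Section 6 gives two examples, and Section 7 concludes.

## 2. TOAR and I-TOAR methods

All matrices are real, arithmetic is exact, and $\|\cdot\|$ is the 2-norm. An *input* consists of $A,B\in\mathbb R^{n\times n}$ and linearly independent vectors $r_{-1},r_0$. Set
$$r_j=Ar_{j-1}+Br_{j-2},\qquad G_{k+1}(A,B;r_{-1},r_0)=\operatorname{span}\{r_{-1},r_0,\dots,r_k\}.$$
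The stacked vectors $(r_j;r_{j-1})$ form a Krylov sequence of the companion matrix $\begin{bmatrix}A&B\\I&0\end{bmatrix}$.

A *second level* of order $k$ is a matrix $U=\begin{bmatrix}U_1\\U_2\end{bmatrix}$, where $U_1\in\mathbb R^{(k+1)\times k}$ is upper Hessenberg and $U_2\in\mathbb R^{k\times k}$ is upper triangular. It generates matrices $Q_j=[q_1\ \cdots\ q_{j+1}]$ as follows. Apply Gram–Schmidt to $r_{-1},r_0$ to get $q_1,q_2$. For $j=1,\dots,k$, form
$$w_j=A\sum_{i\le j+1}U_1(i,j)\,q_i+B\sum_{i\le j}U_2(i,j)\,q_i, \tag{2.1}$$
and orthonormalize $w_j$ against $q_1,\dots,q_{j+1}$ to get $q_{j+2}$. If the remainder is zero (deflation), put $q_{j+2}=0$. The *backward error* of $U$ on the input is
$$\eta(U)=\inf\bigl\{\|[\Delta A\ \ \Delta B]\| : G_{k+1}(A+\Delta A,B+\Delta B;r_{-1},r_0)=\operatorname{span}Q_{k+1}\bigr\}.$$

In TOAR, the columns of $U$ are the coordinates of the Arnoldi vectors of the companion matrix, so $U^TU=I$.

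I-TOAR uses the same first column. In the absence of deflation, Algorithm 1 of Ravibabu (2019) constructs column $j+1$ as follows. Let $s=Q_j^Tw_j$ and $\beta=\|w_j-Q_js\|$. Let $s_\perp$ be the part of $s$ orthogonal to the existing columns of $U_1$. The new column is the normalization of the vector with
$$\text{upper block }(s_\perp;\beta)\quad\text{and lower block }U_1(j+1,j)\,e_{j+1}. \tag{2.2}$$
We say that $U$ has the *I-TOAR shape* if $U_1^TU_1$ and $U_2$ are diagonal.

When $U_2$ is nonsingular, we write
$$Z=Z(U)=U_1U_2^{-1}.$$
This is a $(k+1)\times k$ upper Hessenberg matrix. The space of such matrices has dimension $N=k(k+3)/2$. The next lemma gives two benchmarks for the lower bounds.

**Lemma 1.** *For every input:*

*(a) some second level with $U_2=I$ has $\eta(U)=0$;*

*(b) some second level of the I-TOAR shape has $\eta(U)\le\|B\|$.*

*Proof.* (a) Obtain $q_1,\dots,q_{k+2}$ by Gram–Schmidt from $r_{-1},\dots,r_k$. Let column $j$ of $U$ hold the coordinates of $r_{j-1}$ and $r_{j-2}$, taking $U_2(j,j)=1$ if $q_j=0$. Then $w_j=r_j$, and $U_2$ has a positive diagonal. Replacing $U$ by $UU_2^{-1}$ replaces each $w_j$ by a positive multiple of itself plus a combination of earlier ones. Hence no $q_j$ changes.

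(b) Take $U_2=0$. Let column $j$ of $U_1$ hold the coordinates of the $j$th Arnoldi vector of $A$ and $r_0$, or zero after a breakdown. These columns are orthogonal, and $\operatorname{span}Q_{k+1}=G_{k+1}(A,0;r_{-1},r_0)$. ∎

## 3. Backward error analysis

We construct inputs on which a small backward error nearly determines $Z(U)$. Let $m=k+3$. Let $J$ be the shift of order $m$, with $Je_i=e_{i+1}$ for $i<m$ and $Je_m=0$. For a nonsingular upper triangular $R$ of order $m$ and $0<\theta\le1$, put $S=RJ$ and
$$A=\begin{bmatrix}S&0\\-\theta R^{-1}&0\end{bmatrix},\quad B=\begin{bmatrix}0&0\\ \theta J&0\end{bmatrix},\quad r_{-1}=\begin{bmatrix}e_1\\0\end{bmatrix},\quad r_0=\begin{bmatrix}Se_1\\0\end{bmatrix}. \tag{3.1}$$
Then $n=2k+6$, $\|B\|=\theta$ and $r_j=(S^{j+1}e_1;0)$.

If $A$ and $B$ act on vectors with upper halves $x$ and $y$, the sum of the results is
$$\bigl(Sx;\ \theta(Jy-R^{-1}x)\bigr). \tag{3.2}$$
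The lower half therefore records any violation of the relation $x=Sy$.

For a second level $U$, split $Q_{k+1}=\begin{bmatrix}X\\Y\end{bmatrix}$ into halves, and let $X_j$ consist of the first $j$ columns of $X$. By (3.2) and induction,
$$Xe_j\in\operatorname{span}\{e_1,\dots,e_j\}. \tag{3.3}$$

**Lemma 2.** *Let $\kappa\ge\max\{\|R\|,\|R^{-1}\|\}$. Suppose that $\eta(U)<\varepsilon$ on the input (3.1), and that $\phi:=36\kappa^5\varepsilon\le1$. Put*
$$\omega=\phi+(1+\phi)^3(1+\|R\|)\,\varepsilon/\theta .$$

*(a) No $q_j$ is zero, and $\|Yc\|\le\phi\|Xc\|$ for all $c$.*

*(b) For every $c\in\mathbb R^k$, the vectors $x=X_{k+1}U_1c$ and $y=X_kU_2c$ satisfy*
$$\|Jy-R^{-1}x\|\le\omega\|R^{-1}x\|.$$

*Proof.* Choose a perturbation of norm at most $\varepsilon$ as in the definition of $\eta$. Let $\Delta_1$ and $\Delta_2$ be its upper and lower $m$ rows, and let $\tilde r_j$ be the perturbed sequence. For a polynomial $\pi=\sum_i\gamma_iz^i$ of degree at most $k+1$, write
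$$\rho(\pi)=\sum_i\gamma_i\tilde r_{i-1}=(a(\pi);b(\pi)),\qquad \pi=\pi(0)+z\pi_1,\qquad \pi_1=\pi_1(0)+z\pi_2 .$$
For $\deg\pi\le k$, put
$$f(\pi)=a(z\pi)-Sa(\pi),\qquad v(\pi)=(\rho(z\pi);\rho(\pi)).$$
Since $f(1)=b(1)=b(z)=0$, the perturbed recurrence gives
$$f(\pi)=\Delta_1v(\pi_1),\qquad b(\pi)=-\theta R^{-1}f(\pi_2)+\Delta_2v(\pi_2). \tag{3.4}$$

Let $T=J^TR^{-1}$. Then $\|T\|\le\kappa$ and $Te_1=0$, and $TS$ fixes every vector whose last entry is zero. Each $a(\pi)$ is such a vector, by (3.3) and because $\rho(\pi)\in\operatorname{span}Q_{k+1}$. Applying $T$ to $a(\pi)=\pi(0)e_1+Sa(\pi_1)+f(\pi_1)$ gives
$$a(\pi_1)=Ta(\pi)-Tf(\pi_1). \tag{3.5}$$

Put $\delta=6\kappa^2\varepsilon$. As $\kappa\ge1$, we have $\kappa\delta\le\kappa^3\delta=\phi/6$. We claim that
$$\|b(\pi)\|\le\phi\|a(\pi)\|\quad(\deg\pi\le k+1),\qquad \|f(\pi)\|\le\delta\|a(\pi)\|\quad(\deg\pi\le k). \tag{3.6}$$
Note first that if both bounds hold for a polynomial $\chi$, and the first holds for $z\chi$, then
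$$\|v(\chi)\|\le\lambda\|a(\chi)\|,\qquad \lambda:=\sqrt{(1+\phi^2)\bigl(1+(\|R\|+\delta)^2\bigr)}\le3\kappa. \tag{3.7}$$

We prove (3.6) by induction on the degree. It is clear for constants. Assume it for all degrees below $\deg\pi$. By (3.5),
$$(1-\kappa\delta)\|a(\pi_1)\|\le\|Ta(\pi)\|. \tag{3.8}$$
Thus $\|a(\pi_1)\|\le2\kappa\|a(\pi)\|$, and likewise $\|a(\pi_2)\|\le4\kappa^2\|a(\pi)\|$. Using (3.4), and (3.7) with $\chi=\pi_2$, we obtain
$$\|b(\pi)\|\le(\kappa\delta+3\kappa\varepsilon)\,4\kappa^2\|a(\pi)\|\le\phi\|a(\pi)\|.$$
This proves the first bound for all polynomials of the current degree. Hence (3.7) now applies to $\chi=\pi_1$. For $\deg\pi\le k$ it gives
$$\|f(\pi)\|\le3\kappa\varepsilon\cdot2\kappa\|a(\pi)\|=\delta\|a(\pi)\|.$$
The induction is complete.

If $a(\pi)=0$, then $a(\pi_1)=0$ by (3.8). Induction on the degree gives $\pi_1=0$, and then $\pi(0)e_1=0$. So $a$ is injective, and $\operatorname{span}Q_{k+1}$ has dimension $k+2$. Together with (3.6), this proves (a).

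For (b), the vector $\sum_jc_jw_j$ is given by (3.2), and it equals $\rho(\pi)$ for some $\pi$. Here $Ta(\pi)=TSx=x$. Equations (3.5), (3.6) and (3.8) give
$$\|a(\pi_1)-x\|\le\frac{\kappa\delta}{1-\kappa\delta}\|x\|\le\frac{\kappa^2\delta}{1-\kappa\delta}\|R^{-1}x\|.$$
Now apply (3.8) to $\pi_1$ and use $\|Tx\|\le\|R^{-1}x\|$:
$$\|a(\pi_2)\|\le\frac1{1-\kappa\delta}\Bigl(1+\frac{\kappa^3\delta}{1-\kappa\delta}\Bigr)\|R^{-1}x\|\le\frac{\|R^{-1}x\|}{(1-\phi/6)^2}\le(1+\phi)\|R^{-1}x\|.$$
By (3.4) and (3.7),
$$\theta\|Jy-R^{-1}x\|=\|b(\pi)\|\le(\theta\kappa\delta+\varepsilon\lambda)(1+\phi)\|R^{-1}x\|.$$
Since $\kappa\delta(1+\phi)\le\phi$ and $\lambda\le(1+\phi)^2(1+\|R\|)$, part (b) follows. ∎

The constants in Lemma 2 do not depend on $k$. The following lemma expresses its conclusion in terms of $Z$.

**Lemma 3.** *In Lemma 2, suppose also that $\omega<1$. Then $U_2$ is nonsingular, and for all $c$,*
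$$\|JX_kc-R^{-1}X_{k+1}Zc\|\le\omega\|R^{-1}X_{k+1}Zc\|\le\frac{\omega}{1-\omega}\|c\|. \tag{3.9}$$
*Moreover, $\|Z\|\le\sqrt2\,\|R\|/(1-\omega)$, and there are signs $\sigma_j=\pm1$ with $\|Xe_j-\sigma_je_j\|\le\phi$.*

*Proof.* If $U_2c=0$, then $y=0$ in Lemma 2(b), and hence $x=0$. So $\sum_jc_jw_j=0$. The $w_j$ are independent because no deflation occurs, so $c=0$.

Lemma 2(b) applied to $U_2^{-1}c$ is the first inequality in (3.9). The triangle inequality then gives $\|R^{-1}X_{k+1}Zc\|\le\|c\|/(1-\omega)$.

By Lemma 2(a), the singular values of $X$ lie in $[(1+\phi^2)^{-1/2},1]$. This gives the bound on $\|Z\|$. As $X$ is triangular with a zero last row, it also gives $|X_{jj}|\ge1-\phi^2/2$. With $\sigma_j=\operatorname{sign}X_{jj}$, we get $\|Xe_j-\sigma_je_j\|^2\le2-2|X_{jj}|\le\phi^2$. ∎

Below, $\Sigma_j=\operatorname{diag}(\sigma_1,\dots,\sigma_j)$. We write $J_0$ and $S_0$ for the leading $(k+1)\times k$ blocks of $J$ and $S$, and $R_0$ for the leading block of $R$ of order $k+1$.

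## 4. Constrained second levels

Call a family $\mathcal F$ of second levels of order $k$ *constrained* if some nonzero polynomial $P$ in $N$ variables satisfies $P(Z(U))=0$ for every $U\in\mathcal F$ with $U_2$ nonsingular.

We will grade the entries of $R$ so that one monomial of $P$ dominates the others. This device is familiar from logarithmic limit sets of algebraic varieties (Bergman, 1971).

**Theorem 1.** *Let $\mathcal F$ be constrained and let $0<\tau<1$. There is an input with $n=2k+6$ and $B\ne0$ on which*
$$\eta(U)\ge\tau\|B\|\qquad\text{for every }U\in\mathcal F.$$

*Proof.* Fix $\tau'\in(\tau,1)$. Let $\mathcal H$ be the set of $(k+1)\times k$ upper Hessenberg matrices $H$ such that
$$\|J_0c-Hc\|\le\tau'\|Hc\|\qquad\text{for all }c.$$
Every $H\in\mathcal H$ has $\|H\|\le1/(1-\tau')$.

A subdiagonal entry $h$ of $H$ is an eigenvalue of the triangular matrix formed by the last $k$ rows of $H$. For a corresponding real unit eigenvector $c$, write $Hc=(h_0;hc)$. Then
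$$h_0^2+(1-h)^2\le\tau'^2(h_0^2+h^2).$$
Hence $|1-h|\le|h|$, that is, $h\ge1/2$.

Choose positive numbers $\alpha_{ij}$, $1\le i\le j\le m$, that are linearly independent over $\mathbb Q$ and strictly decreasing along each row. Set $R_{ij}=t^{\alpha_{ij}}$. As $t\to0^+$, we have $\|R\|\to0$. Also, uniformly in $H\in\mathcal H$,
$$(R_0H)_{ij}=\sum_{l=i}^{j+1}t^{\alpha_{il}}H_{lj}=t^{\alpha_{i,j+1}}\bigl(H_{j+1,j}+o(1)\bigr),\qquad i\le j+1.$$
Thus, for small $t$, each monomial of $P$ evaluated at $R_0H$ has modulus between two fixed positive multiples of a power of $t$. Distinct monomials give distinct powers, so the one with the smallest power dominates. We can therefore fix $t$ so small that $(1+\|R\|)\tau<\tau'$ and
$$P(Z)\ne0\quad\text{whenever }Z\text{ equals }R_0H\text{ up to the signs of its entries, for some }H\in\mathcal H. \tag{4.1}$$

Use this $R$ in (3.1). Suppose that for every $\theta\in(0,1]$ some $U\in\mathcal F$ has $\eta(U)<\tau\theta$. Apply Lemmas 2 and 3 with $\varepsilon=\tau\theta$, and let $\theta\to0$. Then $\phi\to0$, and eventually $\omega\le\tau'$. So the matrices $Z(U)$ exist, are bounded, and are zeros of $P$.

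Pass to a subsequence on which the signs $\sigma_j$ are constant and $Z(U)\to Z_*$. Then $P(Z_*)=0$. Taking the limit in (3.9), and replacing $c$ by $\Sigma_kc$, gives
$$R_0^{-1}\Sigma_{k+1}Z_*\Sigma_k\in\mathcal H.$$
This contradicts (4.1). ∎

**Corollary 1.** *Theorem 1 applies to each of the following families:*

*(a) any semialgebraic family of dimension less than $N$;*

*(b) all second levels with fewer than $N+k$ nonzero entries;*

*(c) all second levels with $U^TU=I$ that satisfy a given polynomial equation, unless every second level with $U^TU=I$ satisfies it;*

*(d) all second levels of the I-TOAR shape, if $k\ge2$.*

*The thresholds in (a) and (b) cannot be raised. For the family in (d),*
$$\sup_{\text{inputs},\ B\ne0}\ \inf_{U\in\mathcal F}\ \frac{\eta(U)}{\|B\|}=1 .$$

*Proof.* Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its Zariski closure (Bochnak et al., 1998, Section 2.8). Applying these facts to $U\mapsto Z(U)$ proves (a).

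For (b), fix one of the finitely many sparsity patterns. If $U_2$ is nonsingular, divide each column of $U$ by the corresponding diagonal entry of $U_2$. This preserves $Z$ and leaves fewer than $N$ free entries, so (a) applies.

For (c), fix the first $j-1$ columns of an orthonormal $U$. Column $j$ then ranges over the unit sphere of a space of dimension $(2j+1)-(j-1)=j+2$. So the orthonormal second levels form a connected real-analytic manifold of dimension $\sum_{j=1}^k(j+1)=N$. A polynomial that does not vanish identically on this manifold has a zero set of smaller dimension, and (a) applies.

For (d), the first two columns of $Z$ are orthogonal, so we may take $P=Z_{11}Z_{12}+Z_{21}Z_{22}$.

The sharpness statements follow from Lemma 1. ∎

*Remark 1.* Part (c) covers setting a single free entry of $U$ to zero, or requiring just two columns of $U_1$ to be orthogonal. In this sense the second level of TOAR has no spare degree of freedom.

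## 5. Well-scaled problems

In Theorem 1, $\|B\|$ may be very small compared with $\|A\|$. The first subsection gives lower bounds when both norms are of order one. The second gives a matching upper bound for finite families. Both use a standard net estimate; compare Vershynin (2018, Section 4.4).

**Lemma 4.** *Let $\Xi=[\xi_1\ \cdots\ \xi_k]$ be a random matrix with at most $3k$ rows. Suppose that, for all $j$ and all vectors $s$,*
$$\mathbb E\bigl[e^{s^T\xi_j}\mid\xi_1,\dots,\xi_{j-1}\bigr]\le e^{\nu^2\|s\|^2/2}.$$
*Then $\|\Xi\|\le10\nu\sqrt k$ with probability at least $1/2$.*

*Proof.* For fixed unit vectors $s$ and $c$, successive conditioning and Markov's inequality give
$$\Pr\bigl(s^T\Xi c>5\nu\sqrt k\bigr)\le e^{-25k/2}.$$
The two unit spheres have $1/4$-nets with at most $9^{3k}$ and $9^k$ points. The norm $\|\Xi\|$ is at most twice the maximum of $s^T\Xi c$ over these nets. Finally, $9^{4k}e^{-25k/2}<1/2$. ∎

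We also use the fact that a ball of radius $r\sqrt D$ in $\mathbb R^D$ has volume at most $(5r)^D$.

### 5.1 Lower bounds

The symbols $C_1,C_2,C_3$ denote absolute constants.

**Lemma 5.** *Take $\theta=1$ and $\|R-I\|\le1/2$ in (3.1). If $\eta(U)<\varepsilon\le1/2400$, then $U_2$ is nonsingular. For every $l\le k$, the first $l$ columns of $\Sigma_{k+1}Z\Sigma_k-S_0$ have Frobenius norm at most $C_1\varepsilon\sqrt l$.*

*Proof.* With $\kappa=2$ we have $\phi=1152\varepsilon$ and $\omega\le1172\varepsilon<1/2$. Lemma 3 gives $\|Z\|\le5$ and $\|SX_k-X_{k+1}Z\|\le3\omega$. The first $l$ columns of the latter matrix involve only the first $l+1$ columns of $X$. Replace each of these by $\sigma_je_j$. The required Frobenius norm is then at most
$$3\omega\sqrt l+\tfrac32\phi\sqrt l+5\phi\sqrt{l+1}\le C_1\varepsilon\sqrt l.\qquad∎$$

Call an input *well scaled* if $\|B\|=1$, $1\le\|A\|\le5/2$, and the singular values of $[r_{-1}\ r_0]$ lie in $[1/2,3/2]$. The inputs of Lemma 5 are well scaled whenever $Re_1=e_1$.

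A family of second levels has *type* $(p,d,M)$, where $d,M\ge1$, if it is covered by the images of $M$ polynomial maps on $\mathbb R^p$ of degree at most $d$.

We use the bound of Warren (1968) in the form given by Goldberg & Jerrum (1995). If $L\ge p\ge1$, then $L$ real polynomials of degree at most $D$ in $p$ variables take at most $(8eDL/p)^p$ sign patterns in $\{-,0,+\}^L$. Using such counts to bound approximation errors from below is also Warren's idea.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For every family $\mathcal F$ of type $(p,d,M)$ with $0\le p<N$, there is a well-scaled input with $n=2k+6$ on which*
$$\eta(U)\ge\left(\frac{c_0^{\,N}}{M\,(k^3d)^p}\right)^{1/(N-p)}\qquad\text{for every }U\in\mathcal F. \tag{5.1}$$

*Proof.* Identify $g\in[-1,1]^N$ with a $(k+1)\times k$ Hessenberg matrix. By Lemma 4 with $\nu=1$, the set $\Omega$ of those $g$ with spectral norm at most $10\sqrt k$ has volume at least $2^{N-1}\ge1$.

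Put $\mu=1/(20\sqrt k)$. For $g\in\Omega$, form $R$ by adding $\mu g$ to rows $1,\dots,k+1$ and columns $2,\dots,k+1$ of the identity. With $\theta=1$, this gives a well-scaled input with $\|R-I\|\le1/2$ and $S_0=J_0+\mu g$.

Let $\varepsilon\le1/2400$. Suppose that for every $g\in\Omega$ some $U\in\mathcal F$ has $\eta(U)<\varepsilon$. By Lemma 5 and $k^2\le2N$, each $g\in\Omega$ is within Euclidean distance $C_2\varepsilon\sqrt N$ of a point
$$\mu^{-1}\bigl(\Sigma_{k+1}Z(U)\Sigma_k-J_0\bigr),\qquad U\in\mathcal F.$$
Clip the coordinates of this point to $[-1,1]$, and round them down to the grid $-1+\varepsilon\mathbb Z$. The result is within $(C_2+1)\varepsilon\sqrt N$ of $g$.

We count the possible rounded points. Fix one of the $M$ maps and one of the $2^{k+1}$ choices of signs. The rounded point is determined by comparing each $Z_{ij}$ with at most $2/\varepsilon+1$ constants $\gamma$. These comparisons are determined by the signs of
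$$\det U_2\qquad\text{and}\qquad(U_1\operatorname{adj}U_2)_{ij}-\gamma\det U_2.$$
There are at least $N$ and at most $4N/\varepsilon$ such polynomials. Each has degree at most $kd$ in the parameters. Since $N\le2k^2$, Warren's bound allows at most $(64ek^3d/\varepsilon)^p$ patterns. This count also holds for $p=0$.

The balls of radius $(C_2+1)\varepsilon\sqrt N$ about the rounded points cover $\Omega$. Comparing volumes, and using $k+1\le N$ and $p<N$, gives
$$1\le2^{k+1}M\Bigl(\frac{64ek^3d}{\varepsilon}\Bigr)^p\bigl(5(C_2+1)\varepsilon\bigr)^N\le C_3^NM(k^3d)^p\varepsilon^{N-p}. \tag{5.2}$$
Choose $c_0<\min\{1/2400,1/C_3\}$, and let $\varepsilon$ be the right side of (5.1). Then $\varepsilon\le c_0$ and (5.2) fails. So some $g\in\Omega$ gives the required input. ∎

**Corollary 2.** *There is an absolute constant $c_1>0$ such that, for every $k\ge2$ and each family below, some well-scaled input has $\eta(U)\ge c_1$ for all $U$ in the family:*

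*(a) the second levels of the I-TOAR shape;*

*(b) the second levels with at most $k^2/(4\log 3k)$ nonzero entries, in arbitrary positions.*

*Proof.* (a) Take $R=I+\frac12e_2e_3^T$. The first two columns of $S_0$ have inner product $1/2$, whereas those of $\Sigma_{k+1}Z\Sigma_k$ are orthogonal. This contradicts Lemma 5 with $l=2$ once $\varepsilon$ is below an absolute constant.

(b) Let $p=\lfloor k^2/(4\log 3k)\rfloor\le N/2$. A second level has $k^2+2k$ free positions, so the family has type $(p,1,(3k^2)^p)$. Then $M(k^3d)^p\le(3k)^{5p}\le e^{3N}$. By (5.1), $\eta(U)\ge(c_0e^{-3})^2$. ∎

*Remark 2.* With smaller constants, Theorem 2 and Corollary 2 also hold for a mixed forward–backward error of the kind studied by Meerbergen & Pérez (2018). Suppose that $A$, $B$ and both starting vectors are perturbed by at most a small $\varepsilon$, giving a second-order Krylov subspace $\tilde G$. Suppose also that the orthogonal projectors $\tilde\Pi$ onto $\tilde G$ and $\Pi$ onto $\operatorname{span}Q_{k+1}$ satisfy $\|\Pi-\tilde\Pi\|\le\varepsilon$. Put
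$$T_1=I+(\Pi-\tilde\Pi)\tilde\Pi,\qquad W=T_1[\tilde r_{-1}\ \tilde r_0],\qquad T_2=I+([r_{-1}\ r_0]-W)W^\dagger.$$
On a well-scaled input, $T_2T_1=I+O(\varepsilon)$. This matrix maps $\tilde G$ onto $\operatorname{span}Q_{k+1}$ and restores the starting vectors. Conjugating the perturbed matrices by it shows that $\eta(U)=O(\varepsilon)$.

### 5.2 A matching upper bound

Let $M_k(\varepsilon)$ be the least size of a family that contains, for every input, a second level with $\eta(U)\le\varepsilon\|[A\ B]\|$. To bound it from above, we round the Arnoldi coordinates at random. The residual is then turned into a perturbation in the standard way; see Stewart (2002).

**Theorem 3.** *For $k\ge1$ and $0<\varepsilon<1$,*
$$\Bigl(\frac{c_0}{3\varepsilon}\Bigr)^{N}\le M_k(\varepsilon)\le\Bigl(\frac{80}{\varepsilon}\Bigr)^{N+k}.$$
*Hence $\log_2M_k(\varepsilon)=(\frac12+o(1))k^2\log_2(1/\varepsilon)$ as $k\to\infty$ and $\varepsilon\to0$.*

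*Proof.* A well-scaled input has $\|[A\ B]\|<3$. So the lower bound follows from Theorem 2 with $p=0$.

For the upper bound, fix an orthonormal basis of every subspace of $\mathbb R^{2k+1}$, independently of the input. Let $\mathcal W_j$ be the coordinate subspace of dimension $2j+1$ allowed for column $u_j$ of $U$. Put $h=\varepsilon/(5\sqrt k)$ and $\mathbf Q=\operatorname{diag}(Q_k,Q_{k-1})$. The action of $\mathbf Q$ on $\mathcal W_j$ is known before step $j$.

Given an input, let $v_1$ be the normalization of $(r_0;r_{-1})$. At step $j$ we have $v_j=\mathbf Q\hat v_j$, where $\hat v_j=\mathbf Q^Tv_j\in\mathcal W_j$. Proceed as follows.

1. Project $\hat v_j$ onto the orthogonal complement of $u_1,\dots,u_{j-1}$ in $\mathcal W_j$.
2. In the fixed basis of that complement, round each coordinate independently and without bias to an adjacent multiple of $h$. Call the resulting vector $u_j$ and the rounding error $\xi_j$.
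3. Perform step (2.1) with $u_j$, and put $y_j=[A\ B]\mathbf Q(\hat v_j+\xi_j)$.
4. Stack $y_j$ on the upper half of $v_j$. Orthonormalize the result against $v_1,\dots,v_j$ to obtain $v_{j+1}$. After a breakdown, set all later vectors to zero.

Since $\hat v_j+\xi_j\in u_j+\operatorname{span}\{u_1,\dots,u_{j-1}\}$, we have
$$y_j\in w_j+\operatorname{span}\{w_1,\dots,w_{j-1}\}. \tag{5.3}$$
In particular, $v_{j+1}$ has the form required at the next step.

By Hoeffding's lemma, $\Xi=[\xi_1\ \cdots\ \xi_k]$ satisfies Lemma 4 with $\nu=h/2$. Fix an outcome with $\|\Xi\|\le\varepsilon$, and set
$$[\Delta A\ \ \Delta B]=[A\ B]\,\mathbf Q\,\Xi\,[v_1\ \cdots\ v_k]^T.$$
This perturbation has norm at most $\varepsilon\|[A\ B]\|$, and $[A+\Delta A\ \ B+\Delta B]v_j=y_j$. So the $v_j$ are the Arnoldi vectors of the perturbed companion matrix. The perturbed $G_{k+1}$ is therefore $\operatorname{span}\{r_{-1},r_0,y_1,\dots,y_k\}$. By (5.3), this is $\operatorname{span}Q_{k+1}$.

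It remains to count the matrices $U$ that can arise. Before a breakdown the $\hat v_j$ are orthonormal. Since $\|\Xi\|<1$, the vectors $\hat v_j+\xi_j$ are independent, and so are the $u_j$. The complement used at step $j$ thus has dimension $j+2$. Also, $\|u_j\|\le2$.

Concatenate the integer coordinates of the vectors $u_j/h$, padding with zeros after a breakdown. This gives a point of $\mathbb Z^{N+k}$ that determines $U$. Its norm is at most $2\sqrt k/h\le15\sqrt{N+k}/\varepsilon$. The unit cubes centred at these points lie in a ball of radius $16\sqrt{N+k}/\varepsilon$. Hence there are at most $(80/\varepsilon)^{N+k}$ of them. ∎

*Remark 3.* Every finite family is constrained. Theorem 3 therefore shows that Theorem 1, in its full generality, cannot hold with well-scaled inputs alone.

## 6. Examples

The first example applies I-TOAR itself to a sparse input with entries $0$ and $\pm1$.

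**Example 1.** Let $k\ge2$ and $n=k+3$. Define the orthogonal matrix $A$ by
$$Ae_1=-e_n,\qquad Ae_j=e_{j+1}\ \ (2\le j\le n-2),\qquad Ae_{n-1}=e_1,\qquad Ae_n=e_2.$$
Let $B=e_ne_1^T$, $r_{-1}=e_1$ and $r_0=e_1+e_2$. Then $\|[A\ B]\|=\sqrt2$, and *$k$ steps of I-TOAR have backward error greater than $1/4$.*

To see this, note that the first column of $U$ is $(e_1+e_2;e_1)/\sqrt3$, so $w_1=e_3/\sqrt3$. By (2.2) and induction, $s=0$ at every step. For $j\ge2$, column $j$ is $(e_{j+1};e_j)/\sqrt2$ and $w_j=e_{j+2}/\sqrt2$. Thus $Q_{k+1}=[e_1\ \cdots\ e_{n-1}]$. The true sequence, however, has $r_2=e_4+e_n$.

Consider a perturbation $\Delta=[\Delta A\ \Delta B]$ of norm $\varepsilon$. It gives $\tilde r_1=e_3+\xi$ with $\|\xi\|\le\sqrt3\,\varepsilon$, and
$$\tilde r_2=e_4+e_n+A\xi+\Delta\begin{bmatrix}\tilde r_1\\r_0\end{bmatrix}.$$
If $\tilde r_2\in\operatorname{span}Q_{k+1}$, its last entry vanishes. This requires
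$$1\le\sqrt3\,\varepsilon+\varepsilon\sqrt{(1+\sqrt3\,\varepsilon)^2+2}.$$
The right side is increasing in $\varepsilon$ and is less than $0.94$ at $\varepsilon=1/4$. This proves the claim.

The computed $Q$ and $U$ have orthonormal columns, and
$$U_1^TU_1=\operatorname{diag}(\tfrac23,\tfrac12,\dots,\tfrac12),\qquad U_2^TU_2=\operatorname{diag}(\tfrac13,\tfrac12,\dots,\tfrac12).$$
In the notation of Theorem 1 of Ravibabu (2019), we have $\mathcal K=1$, $\zeta_1\le\sqrt5$ and $\zeta_2=1/\sqrt2$. The failure is therefore not caused by ill-conditioning. The perturbations constructed in that paper address only the upper block row of the Arnoldi relation. That row alone does not make $Q$ a basis of a second-order Krylov subspace.

**Example 2.** The gyroscope experiment of Ravibabu (2019) uses $r_{-1}=0$ and damping proportional to the stiffness matrix. In that case $A$ is a linear combination of $I$ and $B$. Every generated vector is a polynomial in $B$ applied to $r_0$, and each step raises the degree by at most one. So any choice of coefficients that avoids deflation generates the ordinary Krylov subspace of $B$ and $r_0$, which contains the second-order one. In exact arithmetic, this experiment cannot detect an incorrect second level.

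## 7. Conclusion

I-TOAR is not backward stable with respect to $A$ and $B$, and no choice of entries within its shape repairs it. For the two-level methods of Section 2, a family with $k(k+3)/2$ parameters is exact. Every semialgebraic family of smaller dimension is, in the worst case, no better than discarding $B$. For relative backward error $\varepsilon$, the optimal description length of the second level is asymptotically $\frac12k^2\log_2(1/\varepsilon)$ bits.

These bounds concern the whole matrix $U$. They do not bound the working memory of a method that discards old columns. Our test matrices are nonsymmetric, and we have not determined the corresponding limits for symmetric definite problems, or whether the logarithm in Corollary 2(b) can be removed.
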